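# Dimension-Free Convexity of Linear Chance Constraints with Independent, Regular-Tailed Perturbations at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar chance constraint that is affine in independent random perturbations is usually replaced by a conservative convex approximation. We prove that at small risk the constraint itself is convex, under conditions that concern essentially only the tails. The densities of the perturbations belong to a fixed finite family. Each is positive and locally Lipschitz on an interval and satisfies the von Mises condition at both ends; it may be skewed and multimodal. Suppose that all extreme value indices lie in $(-1,0]$, or that all supports are the whole line and all indices are less than $1$. Then the feasible set is convex for every risk below a positive threshold that *does not depend on the number of perturbations*. For identically distributed perturbations with nonnegative coefficients, it suffices that the right index lie in $(-1,1)$ and the left one in $[-1,1)$. Convexity fails when the right index is outside $[-1,1]$, and it can fail for families that combine bounded and power tails. The threshold is not explicit. When all indices are less than $1/4$, we also give an explicit ellipsoid on which the violation probability is convex.

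**Key words:** chance constraints, convex programming, Value at Risk, Bernstein approximation, Stein kernel, extreme value index.

## 1 Introduction

Our subject is the chance constrained program

$$\operatorname*{Min}_{x\in X} f(x)\quad\text{subject to}\quad \operatorname{Prob}\Big\{f_0(x)+\sum_{j=1}^d\xi_jf_j(x)\le0\Big\}\ge1-\alpha. \tag{1.1}$$

The set $X$ and the functions $f,f_0$ are convex, $f_1,\dots,f_d$ are affine, and $\xi_1,\dots,\xi_d$ are independent. In terms of the Value at Risk

$$q_\alpha(z):=\inf\{t:\operatorname{Prob}\{z^T\xi>t\}\le\alpha\}, \tag{1.2}$$

the constraint reads $f_0(x)+q_\alpha(f_1(x),\dots,f_d(x))\le0$. Thus (1.1) is a convex program whenever $q_\alpha$ is convex.

In general $q_\alpha$ is not convex. This is the main reason why Nemirovski and Shapiro [18] replace it with a convex majorant, the Bernstein approximation. Their construction is aimed at many independent perturbations and very small $\alpha$, where sampling is impractical. We show that in this regime, for a wide class of continuous distributions, no majorant is needed to obtain convexity.

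The classical convexity theorems rest on symmetry. For $\alpha\le1/2$, the function $q_\alpha$ is convex for normal vectors [12], for elliptical ones [5], and for symmetric log-concave ones [13]. The last result goes back to a theorem of Meyer and Reisner [15]; see Bobkov [4] for an extension to symmetric convex measures. Convexity at *sufficiently small* risk was proved by Henrion and Strugarek [10] for separable constraints and for independent Gaussian rows. It was developed further for elliptical laws [1] and, in the separable case, for generalized hyperbolic laws [21].

In risk theory, Daníelsson et al. [6] proved asymptotic subadditivity of Value at Risk for a given regularly varying vector. Ibragimov [11] obtained majorization results for convolutions of symmetric log-concave and stable laws. Gach and Hochgerner [7] recently studied convexity of tail quantiles of log-normal portfolios. To our knowledge, the available results either impose a global structure on the distribution or let $\alpha\to0$ with the random vector fixed.

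Our main result, Theorem 2.1, does neither. Apart from positivity and local regularity of the densities, its hypotheses concern only their behavior at the ends of the support, and its threshold serves all dimensions at once. The uniformity is the main difficulty. When $\alpha$ is fixed and $d$ is arbitrary, the constraint can be violated through one large perturbation, through several perturbations close to their bounds, through a Gaussian accumulation of small ones, or through a combination of these. Tail asymptotics with a small relative error do not decide exact convexity. We use instead an integration by parts identity that reduces convexity to a pointwise inequality.

Several ingredients are borrowed. The link between the Hessian of Value at Risk and conditional second moments appears in [8]. Stein kernels come from [20] and were used to study densities and tails in [19]. Completing a square with an auxiliary vector field is standard in proofs of Hardy and Poincaré inequalities (cf. [3]). Splitting according to the number of large summands is standard for heavy tails [16]. The other obstacle discussed in [18], the cost of evaluating the probability, is not treated here; an approximation scheme for sums of independent variables is given in [14].

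Section 2 states the theorem. Section 3 derives the basic inequality and an explicit convexity criterion. Sections 4 and 5 prove the theorem for light and for power right tails, respectively. Section 6 contains counterexamples, and one auxiliary lemma is proved in the Appendix.

## 2 Assumptions and main result

We work under the following assumptions.

**A1.** The variables $\xi_1,\dots,\xi_d$ are independent, and their densities belong to a finite family $\mathcal F$ that does not depend on $d$.

**A2.** Every $\rho\in\mathcal F$ is positive and locally Lipschitz on an open interval $(b_-,b_+)$, possibly unbounded. It vanishes outside this interval and is $C^1$ near its ends.

**A3.** With $\bar F(y)=\int_y^\infty\rho$, the finite limit

$$\gamma_+=\lim_{y\to b_+}\big(\bar F/\rho\big)'(y) \tag{2.1}$$

exists, and so does the corresponding limit $\gamma_-$ for the reflected density $\rho(-y)$. Both limits are less than $1$.

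Relation (2.1) is the von Mises condition, and $\gamma_\pm$ are the right and left extreme value indices [9]. A power tail $\bar F(y)=y^{-k}$ has index $1/k$. Normal, exponential and log-normal tails have index $0$. A finite end with $\bar F(y)=(b_+-y)^k$ has index $-1/k$.

Under A3 the means are finite. A shift of $\xi$ adds a linear function to $q_\alpha$, so we assume that $\mathbb E\xi_j=0$ and put

$$p(z):=\operatorname{Prob}\{z^T\xi>1\}.$$

**Theorem 2.1** *Let* A1–A3 *hold, and let $\mathcal F$ satisfy one of the conditions*

(L) *$-1<\gamma_+\le0$ and $\gamma_-\ge-1$ for every $\rho\in\mathcal F$;*

(U) *$b_+=\infty$ for every $\rho\in\mathcal F$.*

*Let $Z=\mathbb R^d_+$. If the family consisting of $\mathcal F$ and its reflections satisfies* (L) *or* (U)*, one may take $Z=\mathbb R^d$ instead.*

*There is $\alpha_0>0$, depending only on $\mathcal F$, such that for every $d$ and every $\alpha\in(0,\alpha_0]$ the function $q_\alpha$ is convex on $Z$. Moreover, the set $\{z\in Z:p(z)\le\alpha\}$ is convex, and $p$ is convex on it.*

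**Examples.** Case (L) with $Z=\mathbb R^d$ covers any finite collection of log-normal densities, finite Gaussian mixtures, gamma and Weibull densities of shape greater than $1$, and beta densities with both parameters greater than $1$. In particular, the log-normal portfolio problem of [18, section 5] is convex at small risk. Case (U) with $Z=\mathbb R^d$ covers Student densities with more than one degree of freedom, together with Gaussian mixtures. With $Z=\mathbb R_+^d$ it also covers Pareto densities with finite mean. Variances may be infinite.

When $Z=\mathbb R^d$, the theorem says that $q_\alpha$ is the support function of a convex compact set. The chance constraint is then *equivalent* to a robust constraint. The set in question is the floating body of the distribution, whose existence is discussed in [17].

**Remark 2.1** The convexity of $p$ bears on the risk allocation question of [18, Remark 2.1]. In the setting of the theorem, consider $m$ constraints $z^i(x)^T\xi\le t_i$, where the $z^i:X\to Z$ are affine and the margins $t_i>0$ are *constant*. For $\alpha\le\alpha_0$, the system

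$$p(z^i(x)/t_i)\le\alpha_i,\quad i=1,\dots,m,\qquad \sum_i\alpha_i\le\alpha$$

defines a convex set of pairs $(x,(\alpha_i))$. If the rows involve disjoint groups of perturbations, the joint chance constraint is itself convex, since it reads $-\sum_i\log(1-p(z^i(x)/t_i))\le-\log(1-\alpha)$.

## 3 A sufficient condition for convexity

We write $y^\pm=\max\{\pm y,0\}$. A *test function on* an open interval is a nonnegative $C^\infty$ function with compact support in that interval. Relations involving derivatives of Lipschitz functions are understood almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

The *Stein kernel* of a density $\rho$ with zero mean is the positive function

$$\tau(y)=\frac1{\rho(y)}\int_y^\infty s\rho(s)\,ds,\qquad (\tau\rho)'=-y\rho,\qquad \tau'=-y-\tau\rho'/\rho. \tag{3.1}$$

If $\xi$ has kernel $\tau$, then $z\xi$ has kernel $z^2\tau(y/z)$.

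Condition (2.1) says that $-\rho'\bar F/\rho^2\to1+\gamma_+$. By l'Hôpital's rule and (3.1), at an end with index $\gamma<1$ we have

$$\begin{array}{ll}
\text{finite end:}&\gamma\le0,\quad \tau\to0,\quad \tau'/y\to\gamma;\\[3pt]
\text{infinite end:}&\gamma\ge0,\quad \dfrac{\tau}{y^2}\to\dfrac{\gamma}{1-\gamma},\quad \dfrac{\tau'}y\to\dfrac{2\gamma}{1-\gamma},\quad -\dfrac{y\rho'}\rho\to1+\dfrac1\gamma,
\end{array} \tag{3.2}$$

where $1/0=\infty$. Hence $|\tau'|\le C(1+|y|)$, $\tau\le C(1+y^2)$, and $y^2\rho(y)$ is bounded for large $|y|$. An infinite tail has finite moments of all orders below $1/\gamma$.

### 3.1 Reduction to a one-dimensional inequality

For $z$ without zero entries and $u\in\mathbb R^d$, put

$$\eta_j=z_j\xi_j,\qquad S=\sum_j\eta_j,\qquad U=\sum_ju_j\eta_j .$$

We call $z$ *good* if

$$\mathbb E[U^2\psi'(S)]\ge0\quad\text{for all $u$ and all test functions $\psi$ on $(1,\infty)$.} \tag{3.3}$$

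**Lemma 3.1** *Let* A1–A3 *hold, and let $\Omega$ be relatively open in $\mathbb R^d_+$ or in $\mathbb R^d$. If all points of $\Omega$ without zero entries are good, then $p$ is convex on every segment contained in $\Omega$.*

**Proof.** Take a test function $\psi$ on $(1,1+\delta)$ with integral $1$. Let $\Psi(s)=\int_{-\infty}^s\psi$ and $p_\psi(z)=\mathbb E\Psi(z^T\xi)$. This function is $C^1$, since the means are finite.

On a closed segment where no entry of $z$ vanishes, $\mathbb E[\xi_j^2|\psi'(z^T\xi)|]$ is bounded. Indeed, given the other variables, only an interval of values of $\xi_j$ of bounded length contributes, and $y^2\rho(y)$ is bounded for large $|y|$. By Fubini's theorem, the derivative of $p_\psi$ along such a segment, with direction $h$, is absolutely continuous with derivative $\mathbb E[(h^T\xi)^2\psi'(z^T\xi)]$. This is nonnegative by (3.3).

A segment whose endpoints have no zero entries contains finitely many points with a zero entry. Since $p_\psi$ is $C^1$, it is convex on every such segment in $\Omega$, and by continuity on every segment in $\Omega$. Now let $\delta\to0$. ■

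### 3.2 The basic inequality

Call a random variable $\eta$ *admissible* if it has zero mean, its density is positive and locally Lipschitz on an open interval and zero elsewhere, $\mathbb E(\eta^+)^4<\infty$, and its Stein kernel satisfies $|\tau'(y)|\le C(1+|y|)$ for some $C$.

Let $\eta_1,\dots,\eta_d$ be independent and admissible, with kernels $\tau_j$. We regard $S$, $U$ and $\tau_j=\tau_j(y_j)$ as functions of the realization $y$ of $\eta$, and set

$$T=\sum_j\tau_j,\qquad \pi_j=\tau_j/T,\qquad \langle v\rangle=\sum_j\pi_jv_j,\qquad \|v\|=\langle v^2\rangle^{1/2}.$$

The symbols $\operatorname{var}$ and $\operatorname{cov}$ refer to the weights $\pi_j$, and $\tau'$ is the vector with entries $\tau_j'(y_j)$. With a vector field $\phi=(\phi_j(y))$ we associate

$$e=\tau'-\phi,\qquad D\phi=\sum_j\tau_j\big(\partial_j\phi_j-\langle\partial_j\phi\rangle\big),$$

$$B=S^2+S\langle e\rangle-\tfrac12\operatorname{var}(e)-2T+\sum_jy_j\phi_j-D\phi. \tag{3.4}$$

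Note that $B$ does not involve $u$. If each $\phi_j$ depends only on $y_j$, then

$$\sum_jy_j\phi_j-D\phi=\sum_j(y_j\phi_j-\tau_j\phi_j')+\langle\tau\phi'\rangle. \tag{3.5}$$

**Proposition 3.1** *Let the $\eta_j$ be independent and admissible, with $\inf T>0$. Let $\phi$ be locally Lipschitz and of at most linear growth, and let $\psi$ be a test function on $(0,\infty)$. Suppose that $B\ge AT$ wherever $\psi(S)>0$, for a constant $A\ge0$. Then, for every $u$,*

$$\mathbb E[U^2\psi'(S)]\ge A\,\mathbb E[U^2\psi(S)/S]. \tag{3.6}$$

**Proof.** $1^0$. For a vector field $G$ let $\mathcal AG=\sum_j(y_jG_j-\tau_j\partial_jG_j)$. By (3.1), $\mathbb E[\mathcal AG]=0$ if $G$ is Lipschitz and compactly supported inside the product of the supporting intervals. If $\sum_j\tau_jG_j=0$, then $\mathcal A(g(S)G)=g(S)\mathcal AG$ for smooth $g$. Consider the fields

$$G^1_j=\psi(S)U^2/T,\qquad G^2_j=U(u_j-\langle u\rangle),\qquad G^3_j=U^2(\phi_j-\langle\phi\rangle)/T .$$

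The last two satisfy $\sum_j\tau_jG_j=0$. Using $\partial_j\langle v\rangle=\langle\partial_jv\rangle+\tau_j'(v_j-\langle v\rangle)/T$, we find

$$\begin{aligned}
\mathcal AG^1&=\psi(S)\big[U^2(S+\langle\tau'\rangle)/T-2U\langle u\rangle\big]-U^2\psi'(S),\\
\mathcal AG^2&=U^2-SU\langle u\rangle-T\operatorname{var}(u)+U\operatorname{cov}(\tau',u),\\
\mathcal AG^3&=\frac{U^2}T\Big[\sum_jy_j\phi_j-S\langle\phi\rangle+2\operatorname{cov}(\tau',\phi)-D\phi\Big]-2U\operatorname{cov}(\phi,u).
\end{aligned}$$

Let $G=G^1+S^{-1}\psi(S)(G^3-2G^2)$. The terms with $U\langle u\rangle$ cancel. Completing the square and using $2\operatorname{cov}(\tau',\phi)-\frac12\operatorname{var}(\tau'+\phi)=-\frac12\operatorname{var}(e)$, we get

$$\mathcal AG+U^2\psi'(S)=\frac{\psi(S)}S\left[\frac{U^2B}T+2T\operatorname{var}\Big(u-\frac U{2T}(\tau'+\phi)\Big)\right]\ge A\,\frac{U^2\psi(S)}S. \tag{3.7}$$

$2^0$. We now integrate (3.7). At a finite end, $\tau\rho\to0$ and $(\log\tau\rho)'=-y/\tau$, so $1/\tau$ is not integrable there. Being Lipschitz near this end, $\tau$ is at most a constant times the distance to it. Hence there are compactly supported Lipschitz cutoffs $\chi_n$ with values in $[0,1]$, eventually equal to $1$ near each point, such that $\tau_j|\partial_j\chi_n|\le C(1+|y|)$.

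The field $G$ vanishes unless $S>0$, in which case $|y|\le2\sum_jy_j^+$. Also $|G_j|\le C(1+|y|)^3$. By dominated convergence,

$$\mathbb E[\chi_n\mathcal AG]=\mathbb E\Big[\sum_j\tau_jG_j\partial_j\chi_n\Big]\to0 .$$

Multiplying (3.7) by $\chi_n$, taking expectations and letting $n\to\infty$ gives (3.6). ■

**Remark 3.1** The condition $\inf T>0$ can be arranged by adjoining an independent $\mathcal N(0,\delta)$ variable, whose kernel is the constant $\delta$, with coefficient $0$ in $U$. If (3.6) holds for the enlarged system for all small $\delta$, it holds for the original one. This follows by dominated convergence, using again the bound on $|y|$ when the sum is positive.

### 3.3 How large a margin is needed?

Proposition 3.1 already gives a criterion with explicit constants.

**Theorem 3.1** *Let* A1–A3 *hold with all indices less than $1/4$. For every $j$ choose a nondecreasing Lipschitz function $\varphi$ and put*

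$$K_j^2=\operatorname*{ess\,sup}_y\big[4\tau+2\tau\varphi'-2y\varphi+(\tau'-\varphi)^2\big],$$

*where $\tau$ is the kernel of $\xi_j$. The choice $\varphi(y)=4y/3$ always makes $K_j$ finite. If all $K_j$ are finite, then $p$ is convex on the ellipsoid $\{z:\sum_jK_j^2z_j^2<1\}$.*

**Proof.** Let $\varphi=4y/3$. By (3.2), at an infinite end the bracket divided by $y^2$ tends to $4(a-\frac13)(a+\frac23)<0$, where $a=\gamma/(1-\gamma)$. On bounded sets the bracket is bounded. So $K_j<\infty$.

Now let $z$ lie in the ellipsoid and have no zero entries. Take $\phi_j=z_j\varphi(y_j/z_j)$, with the $\varphi$ chosen for $j$. We have

$$S^2+S\langle e\rangle-\tfrac12\operatorname{var}(e)=\tfrac12S^2+\tfrac12(S+\langle e\rangle)^2-\tfrac12\langle e^2\rangle\ge\tfrac12S^2-\tfrac12\sum_je_j^2 .$$

Together with (3.5), this gives $2B\ge S^2-\sum_jK_j^2z_j^2>0$ for $S>1$. The same holds after a small Gaussian variable is adjoined. Hence $z$ is good, and Lemma 3.1 applies. ■

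Consequently, for *every* $\alpha$, the pairs $(z,t)$ with $\operatorname{Prob}\{z^T\xi>t\}\le\alpha$ and $t>(\sum_jK_j^2z_j^2)^{1/2}$ form a convex cone.

**Example.** A centered gamma variable of shape $k$ and unit scale has $\tau=y+k$, and $\varphi\equiv2$ gives $K^2=4k+1$. So for gamma perturbations of any shapes $k\ge1$, with coefficients of any signs, a margin of more than $\sqrt5$ standard deviations of $z^T\xi$ is enough. For a standard normal variable, $\varphi\equiv0$ gives $K=2$, whereas the best possible value is $\sqrt2$.

## 4 The case of light right tails

Theorem 3.1 is not enough for Theorem 2.1. With bounded perturbations, the risk can be arbitrarily small at a moderate margin. In addition, the left tails may have infinite variance. We therefore need a better field $\phi$.

In this section and the next, all $z_j$ are positive. Fix $r\in(1,2]$ such that $r\gamma<1$ for all indices $\gamma$ of $\mathcal F$, and put

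$$\Phi(y)=\min\{y^2,|y|^r\},\qquad \nu_j=\mathbb E\Phi(\eta_j).$$

For fixed $\delta\in(0,1]$ and $\bar z>0$, and for $z_j\le\bar z$, we have

$$cz_j^2\le\mathbb E[\eta_j^2;|\eta_j|\le\delta]\le\nu_j\le C\,\mathbb E[\eta_j^2;|\eta_j|\le\delta], \tag{4.1}$$

with constants depending on $\mathcal F,\delta,\bar z$. To see the last inequality, note that a tail of index $\gamma\le0$ contributes $O(z_j^2)$ to $\nu_j$. By the last limit in (3.2), the part beyond $\delta$ of a tail of positive index contributes $O(\operatorname{Prob}\{\delta/2<|\eta_j|\le\delta\})$.

Let $b_j\in(0,\infty]$ be the right end of the support of $\eta_j$. The following lemma, proved in the Appendix, describes the vectors of small risk.

**Lemma 4.1** *Under* A1–A3*, $\operatorname{Prob}\{S>0\}\ge c_0$ for some $c_0=c_0(\mathcal F)>0$. For every $\bar\nu>0$ there is $\alpha_1=\alpha_1(\mathcal F,\bar\nu)>0$ such that, whenever $p(z)<\alpha_1$, the set $\{1,\dots,d\}$ splits into sets $J$ and $W$ with*

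$$\sum_{j\in J}b_j\le1+\bar\nu,\qquad\sum_{j\in W}\nu_j\le\bar\nu .$$

The next statement is the core of the proof. We formulate it for general admissible variables, because section 5 applies it to truncated ones.

**Proposition 4.1** *Let $C_0\ge1$, $0<\theta\le0.01$ and $\ell(y)=\theta y^+-y^-$. There is $\epsilon=\epsilon(C_0,\theta)\in(0,\theta]$ with the following property. Let $\eta_j$, $j\in J\cup W$, be independent and admissible, and suppose that:*

(H1) *For all $j$, $\tau_j'-\ell=a_j+v_j$, where*

$$-\max\{1-\theta,2\theta y\}\le a_j(y)\le(2+\theta)y^-,\qquad |v_j|\le C_0(\sqrt{\tau_j}+\epsilon).$$

(H2) *$\sum_{j\in J}b_j\le1+\epsilon$, and $\tau_j(y)\le C_0[(b_j-y)+(b_j-y)^2]$ for $j\in J$.*

(H3) *For $j\in W$, $\tau_j(y)\le C_0y^2+\sigma_j^2$ when $y\le\epsilon$ and $\tau_j(y)\le\epsilon y^2$ when $y>\epsilon$. Here $\sum_W\sigma_j^2<\epsilon^2$, and also $\sum_W\mathbb E\min\{\eta_j^2,|\eta_j|\}<\epsilon^3$.*

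*Then $\mathbb E[U^2\psi'(S)]\ge\mathbb E[U^2\psi(S)]$ for all $u$ and all test functions $\psi$ on $(1,4)$.*

**Proof.** Adjoining a small Gaussian variable to $W$ preserves the hypotheses. By Proposition 3.1 and Remark 3.1, it suffices to find $\phi$ such that $B\ge4T$ when $1<S<4$. Write $R_\pm^2=\sum_j(y_j^\pm)^2$ and $R^2=R_+^2+R_-^2$.

$1^0$. *The main term.* We claim that

$$B_0:=S^2+S\langle a\rangle-\tfrac12\operatorname{var}(a)+\theta R_+^2+R_-^2\ \ge\ \tfrac\theta4(1+R^2). \tag{4.2}$$

All $a_j$ lie in $[-M,N]$, where $M=\max\{1-\theta,2\theta R_+\}$ and $N=(2+\theta)R_-$. With $w=M+\langle a\rangle\ge0$ we have $\operatorname{var}(a)\le w(M+N-w)$. Minimizing over $w\ge0$ gives

$$S^2+S\langle a\rangle-\tfrac12\operatorname{var}(a)\ge S(S-M)-\tfrac18\big[(M+N-2S)^+\big]^2 .$$

If $M=1-\theta$, the right side is at least $\theta-0.51R_-^2$. Otherwise $M=2\theta R_+$ and $R_+\ge1$, and the right side is at least

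$$-\tfrac14M^2-\tfrac38M^2-\tfrac3{16}N^2\ge-\tfrac\theta2R_+^2-0.76R_-^2 .$$

In both cases (4.2) follows.

$2^0$. *Auxiliary functions.* For $j\in J$ put $\omega_j=0$ and $\zeta_j=1$. Now let $j\in W$. For an integrable, locally bounded function $h$, the locally Lipschitz function

$$\omega[h](y)=\frac{\mathbb E[h(\eta_j)\mid\eta_j>y]-\mathbb Eh(\eta_j)}{\mathbb E[\eta_j\mid\eta_j>y]}=\frac{\mathbb E[h(\eta_j)\mid\eta_j<y]-\mathbb Eh(\eta_j)}{\mathbb E[\eta_j\mid\eta_j<y]}$$

solves $y\omega-\tau_j\omega'=h-\mathbb Eh(\eta_j)$, by (3.1).

Let $\omega_j=\omega[h_1]$, where $h_1(y)=y^2\mathbb 1_{\{|y|\le\epsilon\}}\le\epsilon|y|$. Use the first formula for $y\ge0$ and the second for $y\le0$, together with $\mathbb E|\eta_j|=2\mathbb E\eta_j^\pm$. This gives

$$|\omega_j|\le2\epsilon,\qquad\tau_j\omega_j'\ge-3\epsilon|y|. \tag{4.3}$$

Let $\zeta_j=-\omega[h_2]$, where $h_2(y)=|y|\mathbb 1_{\{y<-\epsilon\}}$, and put $m_j=\mathbb Eh_2(\eta_j)$. By (H3), $\sum_Wm_j\le\epsilon^2$. Explicitly,

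$$\zeta_j(y)=1-\frac{m_j}{\mathbb E[-\eta_j\mid\eta_j<y]}\quad(y\le-\epsilon),\qquad \zeta_j(y)=\frac{m_j}{\mathbb E[\eta_j\mid\eta_j>y]}\quad(y\ge-\epsilon).$$

So $\zeta_j$ is nonincreasing, takes values in $[0,1]$, and is at least $1-\epsilon$ for $y<-\epsilon$.

$3^0$. *The field.* With constants $\Lambda,\Lambda'\ge1$ to be chosen, let

$$\phi_j=\ell(y_j)+\Lambda'\omega_j(y_j)-\Lambda\sqrt T\,\zeta_j(y_j).$$

This field is locally Lipschitz and of linear growth. Put

$$H=\sum_Wh_1(y_j),\qquad Y=\sum_J(b_j-y_j)+\sum_Wh_2(y_j),\qquad T_*=\sum_j\tau_j(1-\zeta_j)^2 .$$

By (3.5) and step $2^0$, the three parts of $\phi$ contribute to $\sum_jy_j\phi_j-D\phi$ at least

$$\theta R_+^2+R_-^2-T,\qquad\Lambda'(H-\epsilon^3-3\epsilon R),\qquad \Lambda\sqrt T\,(Y-1-2\epsilon)-\tfrac\Lambda2\|\tau'\|\sqrt{T_*},$$

respectively. The last term bounds $\frac\Lambda2\sqrt T\operatorname{cov}(\tau',\zeta)$, which arises from differentiating $\sqrt T$.

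Next, $e_j=a_j+\beta_j+\Lambda\sqrt T$, where $\beta_j=v_j-\Lambda'\omega_j-\Lambda\sqrt T(1-\zeta_j)$. Since $S\ge1$,

$$S\langle e\rangle-\tfrac12\operatorname{var}(e)\ge S\langle a\rangle-\tfrac12\operatorname{var}(a)+\Lambda\sqrt T-(S+\|a\|)\|\beta\|-\tfrac12\|\beta\|^2 .$$

By (H1) and (4.3),

$$\|a\|\le3(1+R),\qquad\|\tau'\|\le C(1+R+\sqrt T),\qquad\|\beta\|\le C(\sqrt T+\Lambda'\epsilon)+\Lambda\sqrt{T_*},$$

with $C$ depending only on $C_0$. We substitute these bounds and (4.2) into (3.4), and absorb the products by the arithmetic-geometric mean inequality. The result is

$$B-4T\ge\tfrac\theta8(1+R^2)-C_1T-C_1\Lambda^2T_*+\Lambda\sqrt T\,Y+\Lambda'H-C_2\epsilon(1+R^2). \tag{4.4}$$

Here $C_1$ depends only on $C_0$ and $\theta$, while $C_2$ depends also on $\Lambda$ and $\Lambda'$.

$4^0$. *Choice of constants.* Write $T=T_1+T_2$, where $T_1$ collects the $\tau_j$ with $j\in J$ or $y_j<-\epsilon$. By (H2), (H3) and step $2^0$,

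$$T_1\le(C_0+1)(Y+Y^2),\qquad T_2\le C_0H+\epsilon(1+R^2),\qquad T_*\le T_2+\epsilon^2T_1 .$$

If $2C_1T_1>\theta/16$, the first inequality bounds $Y$ away from $0$, and so $\sqrt{T_1}\le CY$. We can therefore choose $\Lambda=\Lambda(C_0,\theta)$ such that always

$$2C_1T_1\le\theta/16+\Lambda\sqrt{T_1}\,Y.$$

Then put $\Lambda'=C_0C_1(1+\Lambda^2)$, where we may assume $C_1\ge1$. For $\epsilon\le1/\Lambda$, inequality (4.4) yields

$$B-4T\ge\big[\tfrac\theta{16}-\epsilon\,(C_2+C_1+C_1\Lambda^2)\big](1+R^2).$$

This is nonnegative when $\epsilon$ is small enough. ■

**Corollary 4.1** *Under* A1–A3 *and* (L)*, there is $\alpha_1(\mathcal F)>0$ such that every $z>0$ with $p(z)<\alpha_1$ is good.*

**Proof.** The $\eta_j$ are admissible by (3.2). Choose $\theta\le0.01$ such that $\gamma_+\ge-1+4\theta$ throughout $\mathcal F$. Apply Lemma 4.1 with a small $\bar\nu$, to be fixed last. Then all finite $b_j$ are at most $1+\theta$.

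By (3.2), the support of each $\eta_j$ is covered by the following zones. They scale with $z_j$, and the constants do not depend on $z_j$.

- Near the right end, $|\tau_j'/y-\gamma_+|\le\theta$. Here $\tau_j'-\ell$ lies in $[-2\theta y,0]$ if $\gamma_+=0$. If $\gamma_+<0$, it lies in $[-(1-2\theta)b_j,0]\subset[-(1-\theta),0]$.
- Near a left end with $\gamma_-\le0$, we have $-1-\theta\le\tau_j'/y\le\theta$. Here $\tau_j'-\ell\in[0,(2+\theta)y^-]$.
- On the rest of the support, including a left tail of positive index, $|\tau_j'|+|y|\le C\sqrt{\tau_j}$.

Taking $v_j=0$ in the first two zones and $a_j=0$ in the third gives (H1), with $C_0$ depending only on $\mathcal F$. After enlarging $C_0$, (3.2) also gives the kernel bound in (H2) and the bound $\tau_j\le C_0(y^2+z_j^2)$.

Let $\epsilon=\epsilon(C_0,\theta)$. For small $\bar\nu$, the remaining parts of (H2) and (H3) follow from Lemma 4.1, from (4.1), and from $\tau(y)=o(y^2)$ as $y\to+\infty$. So (3.3) holds for test functions on $(1,4)$.

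The same argument applies to $z/t$ for every $t\ge1$, which gives (3.3) for test functions on $(t,4t)$. A partition of unity completes the proof. ■

## 5 The case of power tails

With a power right tail, a violation may be caused by a single large summand, and (H3) fails. We apply Proposition 4.1 to truncated variables and treat the large summands directly.

**Proposition 5.1** *Under* A1–A3 *and* (U)*, there is $\alpha_1(\mathcal F)>0$ such that every $z>0$ with $p(z)<\alpha_1$ is good.*

**Proof.** Under (U) the set $J$ of Lemma 4.1 is empty, so $\nu:=\sum_j\nu_j$ is as small as we please. Replacing $z$ by $2z/t$ with $t\ge1$ multiplies $\nu$ by at most $4$. By a partition of unity, it therefore suffices to prove (3.3) for small $\nu$ and for test functions $\psi$ on $(2,3)$ with $\int\psi=1$. Below, $o(\cdot)$ refers to $\nu\to0$ and is uniform in $d,z,u,\psi$.

$1^0$. *Truncation.* Fix $\epsilon\le0.01$, and let $\chi(y)=\min\{1,(2-4y/\epsilon)^+\}$. Let $\rho_j$ be the density of $\eta_j$. Put $g_j=(1-\chi)\rho_j$ if the right index of $\eta_j$ is positive, and $g_j=0$ otherwise. Set $\lambda_j=\int g_j$ and $\lambda=\sum_j\lambda_j$. Let $\widehat\eta_j$ be independent, with densities $(\rho_j-g_j)/(1-\lambda_j)$ and means $\mu_j\le0$.

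By the last limit in (3.2), there is $\kappa>0$ such that, for small $\nu$,

$$\begin{gathered}
-yg_j'\ge(2+\kappa)g_j\ \ (y>\epsilon/2),\qquad g_j\ge c\lambda_j\ \text{ on }[1,4],\\
g_j+(1+|y|)|g_j'|\le C\lambda_j(1+|y|)^{-2-\kappa}.
\end{gathered} \tag{5.1}$$

Moreover $|\mu_j|\le C\lambda_j\le C\nu_j$ and $\mu_j=o(z_j)$. These constants may depend on $\epsilon$.

We check that the variables $\widehat\eta_j-\mu_j$ satisfy the hypotheses of Proposition 4.1 with $J=\emptyset$, $\theta=0.01$ and a constant $C_0$ *independent of $\epsilon$*. For a truncated variable, let $\widehat\tau_j(y)$ be the kernel of $\widehat\eta_j-\mu_j$ at the point $y-\mu_j$. From (3.1), $\mu_j=o(z_j)$ and the monotonicity of $\chi$, we obtain

$$\widehat\tau_j=(1+o(1))\tau_j\ \ (y\le0),\qquad\widehat\tau_j\le2\tau_j\ \ (y\ge0).$$

Since $\chi\rho_j$ decreases on $[\epsilon/4,\epsilon/2]$, we also have $\widehat\tau_j\le\epsilon(\epsilon/2-y)$ there. Thus $\widehat\tau_j|\chi'|/\chi\le\epsilon$. Finally,

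$$\widehat\tau_j'=-(y-\mu_j)+(\widehat\tau_j/\tau_j)(\tau_j'+y)-\widehat\tau_j\chi'/\chi .$$

For an untruncated variable put $\widehat\tau_j=\tau_j$. In both cases, for small $\nu$, the following hold with $C$ depending only on $\mathcal F$:

- For $|y|\le\epsilon$, $|\widehat\tau_j'|\le C\epsilon$.
- For $|y|>\epsilon$ in a tail of index $0$, $\widehat\tau_j'=o(|y|)$ and $\widehat\tau_j=o(y^2)$.
- For $y<-\epsilon$ in a tail of positive index, $|\widehat\tau_j'|+|y|\le C\widehat\tau_j^{1/2}$.

These cases exhaust the support. They give admissibility and (H1), with $v_j=0$ in the second case and $a_j=0$ in the others. Together with $\widehat\tau_j\le C(y^2+z_j^2)$ and (4.1), they also give (H3). From now on $\epsilon=\epsilon(C_0,\theta)$, so all constants depend only on $\mathcal F$.

Expanding the product of the densities $\rho_j=(\rho_j-g_j)+g_j$, we get

$$\mathbb E[U^2\psi'(S)]=\sum_{A\subset\{1,\dots,d\}}I_A\prod_{j\notin A}(1-\lambda_j). \tag{5.2}$$

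Here $I_A$ is the integral of $U^2\psi'(S)$ against $g_j$ for $j\in A$ and against the law of $\widehat\eta_j$ for $j\notin A$. Put

$$\Delta=\sum_ju_j^2\lambda_j,\qquad\Gamma=\sum_ju_j^2\nu_j .$$

$2^0$. *No large summand.* Let $\eta^0=\widehat\eta-\mu$, $S^0=\sum_j\eta_j^0$, $k=u^T\mu$ and $L=u^T\eta^0+k$. By Proposition 4.1, the distribution

$$\varphi\mapsto\mathbb E\big[\eta^0(\eta^0)^T(\varphi'-\varphi)(S^0)\big]$$

is a positive semidefinite matrix-valued measure on $(1,4)$. Pair it with $\varphi(s)w(s)w(s)^T$, where $w_j(s)=u_j+k/s$ and $\varphi(s)=\psi(s+\sum_j\mu_j)$. This gives

$$I_\emptyset=\mathbb E[L^2\varphi'(S^0)]\ge\mathbb E[(L^2+2kL/S^0)\varphi(S^0)]\ge-k^2\,\mathbb E\varphi(S^0).$$

Proposition 4.1 with all $u_j=1$ shows that the density of $S^0$ is nonincreasing on $(1,4)$. It is thus at most $1$ on $(2,4)$, which contains the support of $\varphi$. By the Cauchy–Schwarz inequality,

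$$I_\emptyset\ge-k^2\ge-C\lambda\Delta. \tag{5.3}$$

$3^0$. *Estimates for the truncated sums.* Given $A$, let $S'$, $V$ and $\Gamma'$ be the sums over $i\notin A$ of $\widehat\eta_i$, $u_i\widehat\eta_i$ and $u_i^2\nu_i$, respectively. The variable $\max\{\widehat\eta_i,-1\}$ has mean and second moment $O(\nu_i)$. Hence every partial sum $S''$ of the $\widehat\eta_i$ satisfies

$$\mathbb E[(S''^+)^2]=o(1),\qquad\mathbb E|S''|=2\mathbb ES''^+-\mathbb ES''=o(1). \tag{5.4}$$

For a bounded Lipschitz function $h$, subtracting $h(y)$ from $h(y+\widehat\eta_i)$ shows that

$$\big|\mathbb E[\widehat\eta_i\,h(y+\widehat\eta_i)]\big|\le C\nu_i(\|h\|_\infty+\|h'\|_\infty). \tag{5.5}$$

We claim that

$$\mathbb E[V^2;|S'|\le1]\ge c\Gamma',\qquad\mathbb E[V^2;S'\ge1]=o(\Gamma'),\qquad\mathbb E\frac{V^2}{(1+S'^-)^2}\le C\Gamma'. \tag{5.6}$$

Let $h\ge0$ be a fixed function with bounded $h,h',h''$. Applying (5.5) twice gives $\mathbb E[\widehat\eta_i\widehat\eta_lh(S')]=O(\nu_i\nu_l)$ for $i\ne l$. Since $(\sum_{i\notin A}|u_i|\nu_i)^2\le\nu\Gamma'$,

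$$\mathbb E[V^2h(S')]=\sum_{i\notin A}u_i^2d_i+o(\Gamma'),\qquad d_i:=\mathbb E[\widehat\eta_i^2h(\widehat\eta_i+S'')],\quad S''=S'-\widehat\eta_i .$$

Three choices of $h$ now prove (5.6).

- If $\mathbb 1_{[-1/2,1/2]}\le h\le\mathbb 1_{[-1,1]}$, then $d_i\ge c\nu_i$, by (5.4) and by (4.1) with $\delta=\epsilon/4$.
- If $\mathbb 1_{[1,\infty)}\le h\le\mathbb 1_{[1/2,\infty)}$, then (5.4) and Chebyshev's inequality give
$$d_i\le\mathbb E[\widehat\eta_i^2;\widehat\eta_i>\tfrac14]+o(1)\,\mathbb E\big[\widehat\eta_i^2(\tfrac12-\widehat\eta_i)^{-2};\widehat\eta_i\le\tfrac14\big]=o(\nu_i).$$
Here the first term vanishes for a truncated variable and is $o(z_i^2)$ otherwise.
- If $h(y)$ is comparable to $(1+y^-)^{-2}$, then $d_i\le C\nu_i$, by (5.4) and the inequality $1+\widehat\eta_i^-\le(1+S'^-)(1+S''^+)$.

$4^0$. *One large summand.* Let $A=\{j\}$. Integration by parts in $y_j$ gives

$$I_{\{j\}}=\int\psi(s)\,\mathbb E\big[-2u_jLg_j(y)-L^2g_j'(y)\big]ds,\qquad y=s-S',\quad L=u_jy+V .$$

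For $y>\epsilon/2$, by (5.1) the bracket is at least

$$\frac{g_j(y)}y\big[(2+\kappa)L^2-2(L-V)L\big]=\frac{g_j(y)}y\big[\kappa L^2+2V^2\big]+2u_jVg_j(y).$$

For $y\le\epsilon/2$, which forces $S'\ge1$, it is at least $2u_jVg_j(y)-C\lambda_j(u_j^2+V^2)$. When $|S'|\le1$ we have $y\in[1,4]$. So the expectation of the bracket is at least

$$c\lambda_j\mathbb E[u_j^2+V^2;|S'|\le1]-C\lambda_j\mathbb E[u_j^2+V^2;S'\ge1]+2u_j\mathbb E[Vg_j(s-S')].$$

By (5.5), the last term is $O(\lambda_j|u_j|\sqrt{\nu\Gamma'})$. Using (5.4), (5.6) and $\Gamma\le\Gamma'+u_j^2$, we conclude that for small $\nu$

$$I_{\{j\}}\ge c\lambda_j(u_j^2+\Gamma). \tag{5.7}$$

$5^0$. *Several large summands.* Let $|A|=n\ge2$. For fixed $V$, let $Q(y)$ be the density of $\sum_Ay_j$ under the measure $(\sum_Au_jy_j+V)^2\prod_Ag_j(y_j)\,dy_j$. Then

$$I_A=-\int\psi(s)\,\mathbb EQ'(s-S')\,ds.$$

Expanding the square writes $Q$ as a combination of convolutions of the functions $g_j$, $yg_j$ and $y^2g_j$. In each convolution we differentiate a factor with the highest power of $y$. By (5.1), the functions $g_j$ and $yg_j$ have integrals $O(\lambda_j)$, and $|(y^2g_j)'|\le C\lambda_j$. The functions $g_j$, $|g_j'|$ and $|(yg_j)'|$ are at most $C\lambda_j(1+|y|)^{-2}$. The convolution of $(1+|y|)^{-2}$ with itself is at most $C(1+|y|)^{-2}$. Therefore

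$$|Q'(y)|\le C^n\Big[\sum_Au_j^2+\frac{V^2}{(1+|y|)^2}\Big]\prod_A\lambda_j .$$

By (5.6), $|I_A|\le C^n(\sum_Au_j^2+\Gamma)\prod_A\lambda_j$. Summing over $A$ gives

$$\sum_{|A|\ge2}|I_A|\le C\lambda(\Delta+\lambda\Gamma). \tag{5.8}$$

The products in (5.2) lie in $[1-\lambda,1]$, and $\lambda\le C\nu$. Hence (5.3), (5.7) and (5.8) yield

$$\mathbb E[U^2\psi'(S)]\ge(c-C\lambda)(\Delta+\lambda\Gamma)\ge0$$

for small $\nu$. ■

**Proof of Theorem 2.1.** When $Z=\mathbb R^d$, we enlarge $\mathcal F$ by its reflections and absorb the signs of the $z_j$ into the $\xi_j$. Take $\alpha_1\le c_0$ from Corollary 4.1 or Proposition 5.1, and let $\alpha_0=\alpha_1/2$. The function $p$ is continuous, because $z^T\xi$ has no atom at $1$. By Lemma 3.1, it is convex on every segment in $\{z\in Z:p(z)<\alpha_1\}$.

Let $z,z'\in Z$ with $p(z),p(z')\le\alpha\le\alpha_0$. For $t\in[0,1]$, let $M(t)$ be the maximum of $p$ on the segment $[tz,tz']$. Then $M$ is continuous, $M(0)=0$, and $p\le\alpha$ at both ends of the segment. So $M(t)<\alpha_1$ implies $M(t)\le\alpha$, and by continuity $M(1)\le\alpha$. Thus $\{z\in Z:p(z)\le\alpha\}$ is convex and $p$ is convex on it.

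Since $\alpha<c_0$, we have $q_\alpha\ge0$ on $Z$. Hence $q_\alpha$ is the Minkowski functional of this convex set, and is convex. ■

## 6 Can the assumptions be relaxed?

The bounds $\pm1$ on the right index cannot be widened, and conditions (L) and (U) cannot be imposed separately on each density. Part (i) below is the familiar failure of diversification under infinite mean; see [6, 11].

**Proposition 6.1** *In* (i) *and* (ii)*, let $\xi_1,\xi_2$ be independent, with a common density that satisfies* A2 *and for which the limit* (2.1) *exists.*

(i) *If $\gamma_+>1$, then $q_\alpha$ is nonconvex on $\mathbb R^2_+$ for all small $\alpha$.*

(ii) *If $\gamma_+<-1$ and the mean is finite, then $q_\alpha$ is nonconvex on $\mathbb R^2$ for all small $\alpha$. If the variance is finite, the same holds on $\mathbb R_+^2$.*

(iii) *There are three densities satisfying* A2–A3*, with all indices in $(-1,1)$, for which $q_\alpha$ is nonconvex on $\mathbb R^3_+$ for all small $\alpha$.*

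**Proof.** (i) The tail $\bar F$ is regularly varying with exponent $-1/\gamma_+$. Considering the events where one summand is large and the other is bounded, we get

$$\liminf_{t\to\infty}\frac{\operatorname{Prob}\{\xi_1+\xi_2>2t\}}{\bar F(t)}\ge2^{1-1/\gamma_+}>1 .$$

So $q_\alpha(1,1)>q_\alpha(1,0)+q_\alpha(0,1)$ for small $\alpha$.

(ii) Center the variables and let $q=q_\alpha(1,0)$. Here $b_+<\infty$, $\rho'>0$ near $b_+$, and $\rho\to\infty$ at $b_+$. By dominated convergence, the function $(t,s)\mapsto\mathbb E\bar F(t-s\xi_2)$ is differentiable at $(q,0)$, with gradient $(-\rho(q),0)$. Hence $q_\alpha(1,s)=q+o(s)$, and convexity would force $q_\alpha(1,s)\ge q$.

For small $\alpha$, the tangent to $\bar F$ at $q$ lies strictly above $\bar F$ on $(-\infty,b_+]\setminus\{q\}$. Indeed, $\bar F$ is strictly concave on a fixed interval ending at $b_+$, and to the left of this interval the tangent exceeds $1$. For small $s<0$ we have $q-s\xi_2\le b_+$. Thus $\mathbb E\bar F(q-s\xi_2)<\alpha$, and so $q_\alpha(1,s)<q$.

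If the variance is finite, the same conclusion holds for small $s>0$, because

$$\mathbb E\bar F(q-s\xi_2)=\alpha-\tfrac12\rho'(q)s^2\,\mathbb E\xi_2^2+o(s^2).$$

(iii) Let $\xi_2,\xi_3$ be Student variables, scaled so that their right tails are asymptotic to $y^{-2}$ and $y^{-4}$. For the moment let $\xi_1$ equal $1$ with probability $\delta^3$ and $0$ otherwise. Define decreasing affine functions $h(y)=t-z_1y$ and $\tilde h(y)=\tilde t-\tilde z_1y$ by

$$h(0)=10,\quad h(1)=\delta,\qquad\tilde h(0)=1,\quad\tilde h(1)=10\delta .$$

Evaluating them at $\xi_1$, we have, as $\delta\to0$,

$$\frac{\mathbb E(h+\tilde h)^{-2}}{\mathbb Eh^{-2}}+\frac{\mathbb E(h+\tilde h)^{-4}}{\mathbb E\tilde h^{-4}}\ \to\ \Big(\frac{10}{11}\Big)^2+\Big(\frac{10}{11}\Big)^4>\frac32 .$$

Fix $\delta$ for which the left side exceeds $3/2$. Replace the law of $\xi_1$ by a nearby smooth density, positive on a slightly larger interval than $[0,1]$ and vanishing linearly at its ends. We do this so that the inequality persists and $h,\tilde h$ stay positive on the closed interval. Both indices of this density are $-1/2$.

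Choose $w_2,w_3>0$ with $w_2^2\,\mathbb Eh^{-2}=w_3^4\,\mathbb E\tilde h^{-4}=0.9$, and put

$$z=(z_1,\alpha^{1/2}w_2,0),\qquad\tilde z=(\tilde z_1,0,\alpha^{1/4}w_3).$$

Both $\operatorname{Prob}\{z^T\xi>t\}$ and $\operatorname{Prob}\{\tilde z^T\xi>\tilde t\}$ equal $(0.9+o(1))\alpha$. On the other hand, the events where one Student term is large and the other is near zero give

$$\operatorname{Prob}\{(z+\tilde z)^T\xi>t+\tilde t\}\ge\alpha\big[w_2^2\,\mathbb E(h+\tilde h)^{-2}+w_3^4\,\mathbb E(h+\tilde h)^{-4}-o(1)\big]>\alpha .$$

Hence $q_\alpha(z+\tilde z)>t+\tilde t\ge q_\alpha(z)+q_\alpha(\tilde z)$. ■

**Remark 6.1** Two cases are left open. The first is that of the boundary values $\gamma_+=\pm1$. The second is that of a single density with one finite end and one power tail, when the coefficients have mixed signs. If both of its indices lie in $(-1,1)$, Theorem 2.1 gives convexity on $\mathbb R^d_+$ and on $-\mathbb R_+^d$. The example in (iii), which uses two different positive indices, does not apply to it.

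## Appendix

**Proof of Lemma 4.1.** We use two classical inequalities for independent variables $w_j$ with zero means. The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum w_j|^r\le2\sum\mathbb E|w_j|^r$ for $1\le r\le2$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum w_j|\ge c\,\mathbb E(\sum w_j^2)^{1/2}$, with an absolute constant $c>0$.

$1^0$. For a nonempty set $A$, let $S_A=\sum_A\eta_j$, and define $s(A)>0$ by $\sum_A\mathbb E\Phi(\eta_j/s(A))=1$. We claim that

$$\operatorname{Prob}\{S_A\ge c_0s(A)\}\ge c_0 \tag{A.1}$$

for some $c_0=c_0(\mathcal F)>0$. This includes the first assertion of the lemma.

By scaling, assume $s(A)=1$. Then the $z_j$, $j\in A$, are bounded by a constant. Split each $\eta_j$ into its parts on $\{|\eta_j|\le1\}$ and $\{|\eta_j|>1\}$, and center both parts. The sum of the first parts has variance at most $1$, and the von Bahr–Esseen inequality applies to the second parts. Thus $\mathbb E|S_A|^r\le C$.

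By (4.1), the variable $Q=\sum_A\eta_j^2\mathbb 1_{\{|\eta_j|\le1\}}$ satisfies $c\le\mathbb EQ\le1$, and $\mathbb EQ^2\le2$. Hölder's inequality gives $\mathbb E\sqrt Q\ge c$. Hence $\mathbb ES_A^+=\frac12\mathbb E|S_A|\ge c$. A second use of Hölder's inequality, now with $\mathbb E|S_A|^r\le C$, proves (A.1).

$2^0$. Let $\delta\in(0,1)$ and $n=\lfloor1/(c_0\delta)\rfloor+1$. Suppose there are $n$ disjoint sets $A$ with $s(A)\ge\delta$. Applying (A.1) to each of them and to the complement of their union gives $p(z)\ge c_0^{n+1}$. We exclude this by taking $\alpha_1\le c_0^{n+1}$.

Let $J=\{j:\mathbb E\Phi(\eta_j/\delta)\ge1\}$, and let $W$ be its complement. Then $|J|<n$. Group the elements of $W$ greedily into sets on which $\sum\mathbb E\Phi(\eta_j/\delta)$ lies in $[1,2)$. There are fewer than $n$ such sets, so $\sum_W\mathbb E\Phi(\eta_j/\delta)<2n$. Since $\Phi(y)\le\delta^r\Phi(y/\delta)$, it follows that

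$$\sum_W\nu_j\le2n\delta^r .$$

As $r>1$, we can fix $\delta$ for which the right side is at most $\bar\nu$.

$3^0$. Suppose that $\sum_Jb_j>1+\bar\nu$, the value $\infty$ being allowed. For $j\in J$ we have $z_j\ge c\delta$. So the event $\{\eta_j>\min\{1,b_j/(1+\bar\nu)\}\}$ has probability at least some $c_1=c_1(\mathcal F,\bar\nu)\in(0,1)$. If all these events occur and $\sum_W\eta_j\ge0$, then $S>1$. Hence $p(z)\ge c_0c_1^n$, which we exclude by taking $\alpha_1\le c_0c_1^n$. ■
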